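# Optimal Rates for Estimating the Information Dimension of Separated Self-Similar and Related Distributions from Finite-Precision Data

Claude

*Autonomous unpublished manuscript*

Cutler proposed a central limit theorem for a ratio of nearest neighbor distances, leading to confidence intervals for the information dimension. The admissible number of basepoints was left open, and for singular measures the centering was assumed. We construct a nearest neighbor estimator whose weights are chosen by a linear program, and prove that $n$ sample points and $n$ basepoints give asymptotically valid confidence intervals of length $O_P((n\log n)^{-1/2})$. This holds for strongly separated self-similar measures in any dimension, with any smooth positive density. It also holds for Gibbs measures of $C^2$ conformal systems with positive Lipschitz weights and density, either on an interval or, under strong separation, in the plane. For the invariant measures in these classes, suitably spaced points of one orbit of length $n_0$ give intervals of length $O_P(n_0^{-1/2})$. For data recorded to polynomial precision, no method improves either order, even within the family of weighted Cantor measures. For all other conformal Gibbs measures with the strong open set condition, we prove the limit theorem with an explicit power of $n$ basepoints.

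**KEY WORDS:** Information dimension; nearest neighbors; confidence intervals; self-similar measures; Gibbs measures; optimal rates.

## 1. INTRODUCTION

An error bound for an estimate of fractal dimension must account both for sampling error and for the failure of the measure to scale exactly. Cutler [6], building on work with Dawson [7], addressed this problem for the information dimension $\sigma$. Her statistic compares the nearest neighbor distances from $k_n$ basepoints to two samples of sizes $n$ and $mn$. Theorem 4.1 of ref. 6 asserts that the standardized average of the log-ratios, centered at $1/\sigma$, is asymptotically Gaussian if $k_n\to\infty$ and $k_n/n\to0$ at a suitable rate. That rate is left open. For singular measures the supporting argument also assumes that the mean has no persistent oscillation. Such oscillations are familiar in dimension estimation [1, 20], and we will see that they occur here.

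The other rigorous results known to us are of three kinds. Denker and Keller [8] and Keller [15] obtain asymptotic normality for least squares estimates of the correlation and information dimensions. They work over a fixed range of radii, so the systematic error remains. Cholaquidis *et al.* [4] prove consistency for several notions of dimension. Finally, there is a detailed theory for densities on manifolds, including limit theorems [16, 18] and bias correction [9]. There the exponents in the bias are known in advance, so fixed weights can cancel it, as in entropy estimation [2]. For a fractal measure the exponents are unknown, complex, and usually infinite in number.

In this paper we let the data choose the weights. The resulting estimator uses only distances between observations. For the classes of measures listed in the abstract it admits $k_n=n$, and its error is of order $(n\log n)^{-1/2}$. This is smaller than the nominal error of the original procedure for any $k_n=o(n)$, and we show that it is the best possible order for data of polynomial precision. We know of no earlier distance-based estimator that has been proved to attain even the order $n^{-1/2}$, bias included, on these classes.

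Several of our tools are borrowed. Choosing a filter by convex programming, for a signal that satisfies an unknown difference equation, is due to Nemirovski and his collaborators [12, 14]. So is the comparison of two filters by commuting them. Mellin transforms were applied to correlation integrals in ref. 3, and together with transfer operators to digital trees in ref. 5. Meromorphic continuation by means of the essential spectral radius goes back to Ruelle and Pollicott [17, 19].

Section 2 introduces a zeta function attached to the measure and states how far it can be continued. Section 3 relates it to nearest neighbors and explains why the original statistic must be changed. Section 4 contains the estimator, the main theorem, and the lower bound. The longer proofs are in the appendices.

## 2. DEFINITIONS AND THE SCALING ZETA FUNCTION

Let $\mu$ be a compactly supported probability measure on $\mathbb R^N$, and let $X$ have distribution $\mu$. Write $V_r(x)=\mu(B(x,r))$ for the mass of a closed ball. We assume throughout that, for some finite positive $\sigma$, $\kappa$, and $C$,

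$$\lim_{r\to0}\frac{\log V_r(x)}{\log r}=\sigma\quad\mu\text{-a.s.},\qquad E V_r(X)\le Cr^\kappa \tag{2.1}$$

These are the hypotheses of Section 4 and Lemma C.1 of ref. 6. The function

$$\zeta(s)=\int_0^1E\big(V_r(X)^s\big)\,\frac{dr}{r} \tag{2.2}$$

is then holomorphic for $\operatorname{Re}s>0$. Let $\delta^*$ be the largest $\delta\in[0,1]$ such that $\zeta$ extends meromorphically to $\operatorname{Re}s>-\delta$. We will need no information about the location of the poles or the growth of the extension.

Our main examples are constructed as follows. Let $O\subset\mathbb R^N$ be bounded and open, and let $0<\alpha\le1$. Let $f_1,\dots,f_K$, $K\ge2$, be injective maps on a neighborhood of $\bar O$, whose derivatives are $\alpha$-Hölder and are nonzero multiples of orthogonal matrices. We require that they have Lipschitz constant at most $\lambda<1$ on $\bar O$, that they map $O$ onto disjoint subsets of $O$, and that their attractor $\Lambda$ meets $O$. This is the strong open set condition. We call the system *separated* if $\Lambda\subset O$. For similarities with disjoint pieces $f_i(\Lambda)$, this holds when $O$ is a small neighborhood of $\Lambda$.

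Let $S$ be the shift on $\{1,\dots,K\}^{\mathbb N}$ and let $\pi$ be the coding map onto $\Lambda$. Let $p_1,\dots,p_K$ be positive $\alpha$-Hölder functions on $\Lambda$ with sum 1. There is a unique probability measure $\nu$ satisfying

$$\int F\,d\nu=\sum_i\int p_i(\pi\omega)F(i\omega)\,\nu(d\omega) \tag{2.3}$$

for all continuous $F$, and it is $S$-invariant and ergodic [17]. Put $\mu_*=\nu\pi^{-1}$. A *conformal Gibbs measure* will mean a probability measure $\mu=g\mu_*$, where $g$ is positive and $\alpha$-Hölder on $\Lambda$. The smooth, semifractal, and fractal measures constructed on cubes in ref. 6 are of this form when their density is positive and Hölder. (If the support lies in a face of the cube, replace the cube by the smallest such face.)

Define

$$h=-\int\log p_{\omega_1}(\pi S\omega)\,d\nu,\qquad \chi=-\int\log\|f'_{\omega_1}(\pi S\omega)\|\,d\nu$$

Then (2.1) holds with $\sigma=h/\chi$; this known fact is checked in Appendix A. The variance in our limit theorem will be

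$$\theta=\frac1h\lim_{j\to\infty}\frac1j\int\Big(\sum_{l<j}\psi\circ S^l\Big)^2d\nu,\qquad \psi(\omega)=\frac{\log p_{\omega_1}(\pi S\omega)}{\sigma}-\log\|f'_{\omega_1}(\pi S\omega)\| \tag{2.4}$$

For similarities with ratios $\lambda_i$ and constant weights, $\theta=h^{-1}\sum_ip_i(\sigma^{-1}\log p_i-\log\lambda_i)^2$. In the classification of ref. 6, therefore, $\theta>0$ exactly for the fractal measures.

For a finite word $w=i_1\cdots i_j$, of length $|w|=j\ge0$, set

$$f_w=f_{i_1}\circ\cdots\circ f_{i_j},\qquad O_w=f_w(O),\qquad \mu_w=\mu(O_w),\qquad\lambda_w=\sup_{\bar O}\|f_w'\|$$

Let $\mathcal B$ be the set of words with $\operatorname{dist}(f_w\Lambda,\partial O)\le\lambda_w$. The effects of limited smoothness and of touching pieces are measured, respectively, by

$$\delta_1=\sup\Big\{\delta\le1\ \Big|\ \sum_w\mu_w^{1-\delta}\lambda_w^\alpha<\infty\Big\},\qquad \delta_2=\sup\Big\{\delta\le1\ \Big|\ \sum_{w\in\mathcal B}\mu_w^{1-\delta}<\infty\Big\}$$

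**Theorem 2.1.** Every conformal Gibbs measure satisfies $\delta^*\ge\min(\delta_1,\delta_2)>0$. Moreover:

(a) If $N=1$, $O$ is an interval, and $\alpha=1$, then $\delta^*=1$.

(b) If $N=2$, the system is separated, and $\alpha=1$, then $\delta^*>1/2$.

(c) If the $f_i$ are similarities, the $p_i$ are constant, and $g$ extends to a positive $C^\infty$ function on $\mathbb R^N$, then $\delta^*\ge\delta_2$. If the system is also separated, then $\delta^*=1$, whatever the value of $N$.

The proof is in Appendix A. The continuation can also hold in the absence of conformality.

**Example 2.1. Products with a Cube.** Let $\mu$ be the product of a separated self-similar measure $\mu'$ (constant weights, $g=1$) and Lebesgue measure on $[0,1]^d$. The natural measure of a dissipative baker's map is of this type. For $r<1/2$, classify points by the number $j$ of cube coordinates lying within $r$ of an endpoint. This gives

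$$E V_r(X)^s=r^{ds}\sum_{j=0}^d\binom dj(2r)^j(1-2r)^{d-j}A_j(s,r)$$

$$A_j(s,r)=\int_{[0,1]^j}\int\Big[\int G_z(\|x-y\|/r)\,\mu'(dy)\Big]^s\mu'(dx)\,dz$$

Here $G_z(t)$ is the volume of $\{a\in\mathbb R^d\mid \|a\|^2\le1-t^2,\ a_i\ge-z_i\text{ for }i\le j\}$. Each $A_j$ is entire in $s$, and $A_j(s,r)=\sum_ip_i^{1+s}A_j(s,r/\lambda_i)$ for small $r$. Thus $\zeta$ is a finite sum of entire functions divided by expressions $1-\sum_ip_i^{1+s}\lambda_i^{ds+l}$, $0\le l\le d$. Hence $\delta^*=1$. The same conclusion holds for the cube alone, where $A_j$ does not depend on $r$.

## 3. THE BIAS OF NEAREST NEIGHBOR RATIOS

Let $D$ be the distance from $X$ to an independent Poisson sample of intensity $e^u\mu$. The mean of $\log^+(1/D)$ is

$$H(u)=\int_0^1E\big(1-\exp(-e^uV_r(X))\big)\,\frac{dr}{r} \tag{3.1}$$

By Fubini's theorem,

$$\tilde H(s):=\int_{-\infty}^\infty H(u)e^{-su}\,du=\frac{\Gamma(1-s)}{s}\,\zeta(s),\qquad 0<\operatorname{Re}s<1 \tag{3.2}$$

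The pole at zero corresponds to the linear growth $u/\sigma$ of $H$, and the other poles produce bias. Poles on the imaginary axis produce a bias that never decays. The following example makes this familiar effect explicit for the statistic of ref. 6.

**Example 3.1. The Uniform Cantor Measure.** Take $m=5$, as in Example 4.3 of ref. 6. Let $R_n=\log(d_{1,n}/d_{2,5n})/\log5$, where $d_{1,n}$ and $d_{2,5n}$ are the distances from $X$ to independent samples of sizes $n$ and $5n$. By Lemmas B.1 and C.1 below, $R_n$ is bounded in $L^2$ and

$$ER_n=\frac{H(\log 5n)-H(\log n)}{\log5}+o(1)$$

Let $\Pi$ be the image of $\mu(dx)\,dr/r$, restricted to $1/3\le r<1$, under $-\log V_r(x)$. For $r<1/3$, $V_r(X)$ is distributed as $V_{3r}(X)/2$. Hence, with $\gamma(z)=\exp(z-e^z)$,

$$H'(u)=\sum_{j\in\mathbb Z}\int\gamma(u-j\log2-a)\,\Pi(da)+o(1)\qquad(u\to\infty)$$

The sum has period $\log2$. Its Fourier coefficient at $t\in(2\pi/\log 2)\mathbb Z$ is $\Gamma(1-it)\int e^{-ita}\Pi(da)/\log2$. Now $\Pi$ has an atom, because $V_r(x)=1/2$ when $x\le1/9$ and $1/3\le r<5/9$. So some coefficient with $t\ne0$ is nonzero. It survives averaging over intervals of length $\log5$, since $\log5/\log2$ is irrational. Consequently $ER_n$ does not converge.

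Suppose the standardized statistic of ref. 6 were tight for some $k_n\to\infty$. The average of the log-ratios would then tend to $1/\sigma$ in probability, and hence in mean, which is a contradiction. In this example no rate $k_n$ is suitable. The effect is too small to show in the simulations of ref. 6, since $|\Gamma(1-2\pi i/\log2)|\approx5\times10^{-6}$.

## 4. ESTIMATION WITH DATA-DEPENDENT WEIGHTS

Let the sample $W=(W_1,\dots,W_n)$ and the basepoints $X_1,\dots,X_k$ be independent observations from $\mu$. Put $L=\log n$ and $J=\lceil\log L\rceil$, and fix $0<\eta\le1/4$. The estimator is built in three steps.

First, let $d_1(x)\le\cdots\le d_n(x)$ be the distances from $x$ to the sample. For $u\le L$ put $t=e^u/n$ and

$$Y_u(x)=\sum_{j=1}^nt(1-t)^{j-1}\log^+\frac1{d_j(x)} \tag{4.1}$$

This is the average of $\log^+(1/D)$, where $D$ is the distance from $x$ to a subsample that retains each point independently with probability $t$.

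Second, let $u_0=(1-2\eta)L$ and $u_1=(1-\eta)L$. Let $\phi$ be the density of a centered Gaussian variable of variance $\eta^2L/2$, conditioned to lie in $[-\eta L,\eta L]$. For $y\ge0$ define

$$R(x,y)=\frac1{\eta L}\int\phi(z)\big[Y_{u_1-y+z}(x)-Y_{u_0-y+z}(x)\big]\,dz \tag{4.2}$$

This is a smoothed version of Cutler's log-ratio with $m=n^\eta$. Set

$$\bar R_j=\frac1k\sum_{i=1}^kR(X_i,j/J),\qquad 0\le j\le2J^2$$

Third, solve the following linear program in the real variables $\rho,a_0,\dots,a_{J^2}$:

$$\text{minimize}\quad\max_{0\le j\le J^2}\Big|\sum_{i=0}^{J^2}a_i\bar R_{i+j}-\rho\Big|\qquad\text{subject to}\quad\sum_ia_i=1,\quad\sum_i|a_i|\le J \tag{4.3}$$

Let $\hat R$ be the smallest $\rho$ occurring in an optimal solution. It is our estimate of $1/\sigma$. Let $\hat\theta$ be $\eta L$ times the empirical variance of $R(X_1,0),\dots,R(X_k,0)$. The proposed interval for $\sigma$ is

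$$I_n=\Big\{\sigma'>0\ \Big|\ |\hat R-1/\sigma'|\le1.96\Big(\frac{\hat\theta+L^{-1/2}}{\eta kL}\Big)^{1/2}\Big\} \tag{4.4}$$

**Theorem 4.1.** Assume (2.1). Suppose that $k=k_n\to\infty$ and that, for some $\delta<\delta^*$,

$$k\le\min\big(n,\ n^{2\delta(1-3\eta)}\big) \tag{4.5}$$

(a) Then $k^{1/2}(\hat R-1/\sigma)\to0$ in probability.

(b) If $\mu$ is a conformal Gibbs measure, then $\hat\theta\to\theta$ in probability and

$$(\eta k\log n)^{1/2}\,(\hat R-1/\sigma)\to N(0,\theta)\quad\text{in distribution}$$

The interval $I_n$ has length $O_P((k\log n)^{-1/2})$. If $\theta>0$, its coverage probability tends to the nominal 95%. If $\theta=0$, then $\hat R-1/\sigma=O_P(k^{-1/2}/\log n)$ and the coverage probability tends to 1.

(c) The choice $k=n$ satisfies (4.5) whenever $\delta^*>1/2$ and $\eta$ is small enough. If $\delta^*=1$, we may take $\eta=1/8$.

Part (c) is immediate. Parts (a) and (b) are proved in Appendices B and C, along the following lines.

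1. After Gaussian smoothing only finitely many poles of $\zeta$ matter. Their contribution may greatly exceed the sampling error, but it satisfies a linear difference equation of bounded order.

2. Some bounded set of weights therefore makes the sequence $\bar R_j$ nearly constant, with value near $1/\sigma$. Moving averages commute, so any admissible weights that make the sequence nearly constant give nearly the same value. There is no need to estimate the poles.

3. The sampling error is almost the same in all the $\bar R_j$, so it passes through (4.3) essentially unchanged. Each basepoint contributes information from about $\log n$ scales, which accounts for the factor $\log n$ in (b).

Real data are rounded, and they often come from a single orbit. For a conformal Gibbs measure let $T$ be the expanding map equal to $f_i^{-1}$ on $O_i$. It preserves $\mu_*$.

**Theorem 4.2.** (a) Theorem 4.1 remains true if the $n+k$ points are displaced arbitrarily by distances uniformly $O(n^{-1-3/\kappa})$.

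(b) Let $\mu$ be a conformal Gibbs measure with $g=1$. There is a constant $B$, depending on the system, such that Theorem 4.1 remains true for the points $T^{jq}X$, $0\le j<n+k$, whenever $q\ge B\log n$. These points may also be displaced as in (a).

The proof is at the end of Appendix C. If $\delta^*>1/2$, take $k=n$ and $q=\lceil B\log n\rceil$. The orbit then has length $n_0=2nq$, counting all discarded iterates, and $I_n$ has length $O_P(n_0^{-1/2})$.

We now show that these orders cannot be improved, even if the maps are known. Let $\mu_p$ be the measure on the middle-thirds Cantor set with weights $p$ and $1-p$, and let $\sigma(p)$ be its information dimension. The ternary digits of an observation from $\mu_p$ are independent.

**Theorem 4.3.** Let $Q_n\to\infty$, and let $\tilde\sigma_n$ be any estimator based on $Q_n$ independent such digits. Then for Lebesgue-almost every $p\in[1/8,3/8]$,

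$$\liminf_{n\to\infty}P_p\big(|\tilde\sigma_n-\sigma(p)|\le Q_n^{-1/2}/25\big)\le3/4$$

*Proof.* We use Le Cam's two-point method. Denote the probability by $F_n(p)$, and put $t_n=Q_n^{-1/2}/5$. Suppose $p$ and $p+t_n$ lie in $[1/8,3/8]$. The Kullback–Leibler divergence between the two laws of the data is at most $Q_nt_n^2/[p(1-p)]\le2/5$. By Pinsker's inequality their total variation distance is below $1/2$. Since $\sigma'(p)\ge\log(5/3)/\log3>2/5$, the two events are disjoint. Hence $F_n(p)+F_n(p+t_n)\le3/2$.

Let $A$ be the set where $\liminf F_n>3/4$. Integrate the last inequality over $A\cap(A-t_n)$, whose Lebesgue measure tends to $|A|$. We obtain $\int_AF_n\le\frac34|A|+o(1)$. Fatou's lemma now forces $|A|=0$. ∎

If $2n$ independent points are each recorded to $O(\log n)$ digits, then $Q_n=O(n\log n)$. An orbit of length $n_0$, with each point recorded to as many as $n_0$ digits, contains at most $2n_0$ independent digits. Thus, outside a null set of $p$, no estimator has error $o_P((n\log n)^{-1/2})$ in the first case or $o_P(n_0^{-1/2})$ in the second. Taking midpoints gives the same conclusion for the length of intervals with asymptotic coverage at least 95%. Some limit on precision is needed in such a statement, since the digits of one exact observation determine $p$.

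**Example 4.1. The Distributions Simulated by Cutler.** Examples 4.3–4.6, 4.8, and 4.9 of ref. 6 are conformal Gibbs measures with $\delta^*=1$, by Theorem 2.1 and Example 2.1. The single choice $\eta=1/8$, $k=n$ is valid for all of them.

**Example 4.2. Lipschitz Densities.** Let $g$ be positive and Lipschitz, and let $\mu_*$ be Lebesgue measure on a cube or a separated semifractal measure. Direct summation gives $\min(\delta_1,\delta_2)=\min(1,1/\sigma)$. For $\sigma\ge2$ we may therefore take $k\le n^{2/\sigma-\varepsilon}$, for any $\varepsilon>0$ and small $\eta$. The exponent $2/\sigma$ is the one suggested in Section 5 of ref. 6. In the separated case with $g$ smooth, Theorem 2.1(c) removes this dependence on $\sigma$.

## 5. CONCLUDING REMARKS

With weights chosen from the data, the admissible number of basepoints is controlled by how far $\zeta$ can be continued, and its poles are no obstacle. In particular, we need no arithmetic condition on the weights or contraction ratios.

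The results have several limits. They concern a modified statistic, as Example 3.1 requires. They are asymptotic and hold for each fixed measure; we claim neither uniform coverage, optimal constants, nor good behavior in small samples. Theorem 2.1 need not give $\delta^*>1/2$ when pieces touch in dimension $N\ge2$, or when the maps, weights, or density have too little smoothness. The optimal rate in those cases remains open. We have also not determined $\delta^*$ for unbounded densities or for the Hénon attractor.

## APPENDIX A. PROOF OF THEOREM 2.1

In the appendices $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. The symbol $e^{\pm\varepsilon}$ denotes a factor between $e^{-\varepsilon}$ and $e^\varepsilon$.

### A.1. Distortion and Boundary Estimates

Since $\Lambda$ meets $O$, some word $w^*$ has $\bar O_{w^*}\subset O$. Almost every $\omega$ contains $w^*$, so $\mu_*(O)=1$. By shift invariance, almost every $x=\pi\omega$ lies in $O_{w_j}$ for all $j$, where $w_j$ is the prefix of $\omega$ of length $j$. In particular $x$ determines $\omega$. Iterating (2.3) gives

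$$\mu(f_vA)=\int_Ag(f_vx)\,p_v(x)\,\mu_*(dx),\qquad A\subset O \tag{A.1}$$

where $p_\emptyset=1$ and $p_{iv}(x)=p_i(f_vx)p_v(x)$. The logarithm of the integrand is $\alpha$-Hölder, uniformly in $v$.

By Taylor's formula and compactness,

$$\log\frac{\|f_ix-f_iy\|}{\|x-y\|}=\log\|f_i'(z)\|+O(d^\alpha)$$

whenever $x\neq y$ and $z$ lie in a subset of $\bar O$ of diameter $d$. Along a word the diameters decrease geometrically, so these errors can be summed. Together with (A.1) this gives the following. For all words $v,w$ there are $a,a'>0$ such that, with $\varepsilon=C\lambda_w^\alpha$,

$$\|f_vx-f_vy\|=ae^{\pm\varepsilon}\|x-y\|\quad(x,y\in\bar O_w),\qquad\mu(f_vA)=a'e^{\pm\varepsilon}\mu(A)\quad(A\subset O_w) \tag{A.2}$$

It follows that $\lambda_{vw}\asymp\lambda_v\lambda_w$, $\mu_{vw}\asymp\mu_v\mu_w$, and $c\le\mu_{wi}/\mu_w\le1-c$. Both $\lambda_w$ and $\mu_w$ lie between $e^{-C|w|}$ and $e^{-c|w|}$. The set $O_w$ has diameter at most $C\lambda_w$ and contains a ball of radius $c\lambda_w$. Given $X\in O_w$, the law of $f_w^{-1}X$ is comparable to $\mu$.

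The minimal words with $\lambda_w\le r$ give disjoint sets $O_w$. By comparison of volumes, a ball of radius $r$ meets at most $C$ of them. Hence, for some $\kappa>0$,

$$V_r(x)\le Cr^\kappa\qquad\text{for all }x\text{ and }r \tag{A.3}$$

We next estimate $\delta_1$ and $\delta_2$. If $w=vw^*v'$, then $\operatorname{dist}(f_w\Lambda,\partial O)\ge c\lambda_v$, which exceeds $\lambda_w$ once $|v'|$ is large. A word in $\mathcal B$ thus avoids $w^*$ except within a bounded distance of its end, and so $\sum_{w\in\mathcal B,\,|w|=j}\mu_w\le Ce^{-cj}$. Also $\sum_{|w|=j}\mu_w\lambda_w^\alpha\le\lambda^{\alpha j}$. Since $\mu_w^{-\delta}\le e^{C\delta|w|}$, both $\delta_1$ and $\delta_2$ are positive. For a separated system $\mathcal B$ is finite, so $\delta_2=1$.

In case (a), disjointness gives $\sum_{|w|=j}\lambda_w\le C$, so $\delta_1=1$. The words of $\mathcal B$ with $\lambda^{j+1}<\lambda_w\le\lambda^j$ give disjoint intervals of length at least $c\lambda^j$, lying within $C\lambda^j$ of an endpoint of $O$. There are at most $C$ of them, each of mass at most $Ce^{-cj}$. Hence $\delta_2=1$.

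In case (b), for some $j_0$ the union of the sets $\bar O_w$ with $|w|=j_0$ is a compact subset of $O$, and so misses a ball in $O$. By (A.2), the total area of the sets $O_w$ decreases by a fixed factor every $j_0$ levels. Thus $\sum_{|w|=j}\lambda_w^2\le Ce^{-cj}$. The Cauchy–Schwarz inequality gives $\sum_{|w|=j}\mu_w^{1/2}\lambda_w\le Ce^{-cj}$, and hence $\delta_1>1/2$.

For $x\in O_w$ put $b_w(x)=\operatorname{dist}(x,\partial O_w)$, and write $b=b_\emptyset$. Let $w(x)$ be the shortest prefix of $x$ outside $\mathcal B$, and put $M(x)=\mu_{w(x)}$. Then $b(x)>\lambda_{w(x)}\ge M(x)^C$, and

$$EM(X)^{-\delta}\le1+C\sum_{w\in\mathcal B}\mu_w^{1-\delta}<\infty,\qquad0<\delta<\delta_2 \tag{A.4}$$

Markov's inequality and (A.2) now give

$$P\big(b_w(X)\le t\lambda_w\mid X\in O_w\big)\le Ct^c \tag{A.5}$$

By the Borel–Cantelli lemma, for almost every $x$ and all large $j$,

$$B(x,e^{-\sqrt j}\lambda_{w_j})\subset O_{w_j}\subset B(x,C\lambda_{w_j})$$

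The ergodic theorem gives $-j^{-1}\log\mu_{w_j}\to h$ and $-j^{-1}\log\lambda_{w_j}\to\chi$. With (A.3), this verifies (2.1) with $\sigma=h/\chi$.

### A.2. Continuation of the Zeta Function

Put $U_w(x,r)=\mu(B(x,r)\cap O_w)/\mu_w$. For $r<b_w(x)$ we have $V_r(x)=\mu_wU_w(x,r)$. Splitting the integral (2.2) at the radii $b_{w_j}(x)$ yields, for $\operatorname{Re}s>0$,

$$\zeta(s)=E\int_{b(X)}^1V_r(X)^s\,\frac{dr}r+\sum_w\mu_w^{1+s}F_s(w) \tag{A.6}$$

where

$$F_s(w)=\frac1{\mu_w}\sum_i\int_{O_{wi}}\int_{b_{wi}(x)}^{b_w(x)}U_w(x,r)^s\,\frac{dr}r\,\mu(dx)$$

Let $\mathcal X$ be the Banach algebra of complex functions on words with finite norm

$$\|F\|=\sup_w|F(w)|+\sup_{v,w}\frac{|F(vw)-F(w)|}{\lambda_w^\alpha}$$

**Lemma A.1.** On $\operatorname{Re}s>-\delta_2$, the first term of (A.6) is holomorphic and $s\mapsto F_s$ is holomorphic with values in $\mathcal X$.

*Proof.* Write $x=f_{wi}y$ and $M=M(y)$. Then $b_{wi}(x)\ge c\lambda_w\lambda_{w(y)}$ and $b_w(x)\le C\lambda_w$. Suppose $r$ is at least a fixed multiple of $b_{wi}(x)$. Then $B(x,r)$ contains $O_{w'}$, where $w'$ is a prefix of $x$ extending $wiw(y)$ by a bounded number of letters. Therefore

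$$cM\le U_w(x,r)\le1,\qquad\log\frac{b_w(x)}{b_{wi}(x)}\le C\log\frac eM \tag{A.7}$$

Fix $0<\delta<\delta_2$, and let $s$ range over a bounded subset of $\operatorname{Re}s\ge-\delta$. The inner integral in $F_s(w)$ is at most $CM^{-\delta}\log(e/M)$ in modulus. This has finite mean by (A.4), applied with a slightly larger exponent. So the $F_s(w)$ are holomorphic and uniformly bounded. The same estimates apply to the first term of (A.6).

To compare $F_s(vw)$ with $F_s(w)$, substitute $f_vx$ for $x$ and $ar$ for $r$, with $a$ and $\varepsilon$ as in (A.2). The normalized measure changes by a factor $e^{\pm2\varepsilon}$, and the limits of integration by factors $e^{\pm\varepsilon}$. By (A.7) these changes cost $O(\varepsilon)$. For the integrand we have

$$e^{-2\varepsilon}U_w(x,e^{-\varepsilon}r)\le U_{vw}(f_vx,ar)\le e^{2\varepsilon}U_w(x,e^\varepsilon r)$$

and therefore

$$|U_{vw}(f_vx,ar)^s-U_w(x,r)^s|\le CM^{-\delta}\big[2\varepsilon+\log U_w(x,e^\varepsilon r)-\log U_w(x,e^{-\varepsilon}r)\big]$$

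On integration against $dr/r$, the two logarithms cancel except on two intervals of logarithmic length $2\varepsilon$. The integral is thus at most $C\varepsilon M^{-\delta}\log(e/M)$. Hence $|F_s(vw)-F_s(w)|\le C\lambda_w^\alpha$. Cauchy's estimates turn these uniform bounds into holomorphy in norm. ∎

We use two standard results on operators.

*Hennion's theorem* [13]. Let $\mathcal L$ be a bounded operator on a Banach space whose unit ball is totally bounded in a weaker norm $|\cdot|$. If $\|\mathcal L^jF\|\le r_j\|F\|+C_j|F|$ for all $j$ and $F$, then the essential spectral radius of $\mathcal L$ is at most $\liminf r_j^{1/j}$.

*The analytic Fredholm theorem* (ref. 10, Appendix C). A holomorphic family of Fredholm operators on a connected open set, invertible at one point, has a meromorphic inverse.

Define

$$(\mathcal L_sF)(w)=\sum_i(\mu_{wi}/\mu_w)^{1+s}F(wi)$$

By (A.2), the function $w\mapsto\log(\mu_{wv}/\mu_w)$ belongs to $\mathcal X$ for each $v$. So $\mathcal L_s$ is an entire family of bounded operators on $\mathcal X$. For large real $s$ its norm is at most $Cs(1-c)^s<1$, and the series in (A.6) equals

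$$\sum_{j\ge0}(\mathcal L_s^jF_s)(\emptyset)=\big((I-\mathcal L_s)^{-1}F_s\big)(\emptyset) \tag{A.8}$$

Since $(\mathcal L_s^jF)(w)=\sum_{|v|=j}(\mu_{wv}/\mu_w)^{1+s}F(wv)$ and $\lambda_{wv}\le\lambda_w\lambda_v$, we have

$$\|\mathcal L_s^jF\|\le C_s\Big(\sum_{|v|=j}\mu_v^{1+\operatorname{Re}s}\lambda_v^\alpha\Big)\|F\|+C_{s,j}\sup_w|F(w)|$$

For $\operatorname{Re}s>-\delta_1$ the sum decays exponentially in $j$. The unit ball of $\mathcal X$ is totally bounded in the supremum norm, because the last $j$ letters of $w$ determine $F(w)$ to within $\lambda^{\alpha j}$. By Hennion's theorem, $I-\mathcal L_s$ is Fredholm on this half-plane. Thus (A.6) and (A.8) continue $\zeta$ meromorphically to $\operatorname{Re}s>-\min(\delta_1,\delta_2)$. This proves the first assertion, and with it (a) and (b).

For (c), choose a closed ball $B_0\supset O$, centered at the origin, that every $f_i$ maps into itself. Let $\mathcal A$ be the set of affine maps $f$ with $f(B_0)\subset B_0$. It is a closed ball in a finite-dimensional space, for the norm $\sup_{B_0}\|f\|$. The affine transformation $f\mapsto f_i\circ f$ maps $\mathcal A$ into itself and has Lipschitz constant at most $\lambda$. By (A.1), $\mu_w^{1+s}F_s(w)=p_w^{1+s}\Phi_s(f_w)$, where

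$$\Phi_s(f)=\sum_i\int_{O_i}g(fx)\int_{b_i(x)}^{b(x)}\Big[\int_{B(x,r)}g(fz)\,\mu_*(dz)\Big]^s\frac{dr}r\,\mu_*(dx)$$

The expression in brackets is comparable to $V_r(x)$, and each of its derivatives in $f$ is $O(V_r(x))$. By (A.4) and (A.7), $s\mapsto\Phi_s$ is holomorphic on $\operatorname{Re}s>-\delta_2$ with values in $C^l(\mathcal A)$, for every $l$.

Choose $l$ with $K\lambda^l<1$, and define $(\mathcal K_s\Phi)(f)=\sum_ip_i^{1+s}\Phi(f_i\circ f)$ on $C^l(\mathcal A)$. For $\operatorname{Re}s>0$ this operator has norm less than 1, and the series in (A.6) equals $((I-\mathcal K_s)^{-1}\Phi_s)(\mathrm{id})$. For $\operatorname{Re}s>-1$,

$$\|\mathcal K_s^j\Phi\|_{C^l}\le(K\lambda^l)^j\|\Phi\|_{C^l}+K^j\|\Phi\|_{C^{l-1}}$$

The same two theorems now give $\delta^*\ge\delta_2$. ∎

## APPENDIX B. BIAS AND VARIANCE FOR GENERAL DISTRIBUTIONS

Here we assume only (2.1) and (4.5). The point $X$ is independent of the sample, and $\|\cdot\|_q$ is the $L^q$ norm. We take $n$ so large that all levels $u$ used by the estimator lie in $[0,L]$.

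Call $\xi=\log^+(1/D)$ a *log-distance of level* $u$ if the random variable $D\in[0,\infty]$ satisfies, for all $r>0$,

$$P(D\le r\mid X)\le e^uV_r(X),\qquad P(D>r\mid X)\le\exp(-e^uV_r(X)/8) \tag{B.1}$$

The distance from $X$ to the subsample described after (4.1) has this property, and for it $Y_u(X)=E(\xi\mid X,W)$. So does the distance to a Poisson sample of intensity $e^u\mu$ or $e^u\mu/8$. Put

$$\beta_n=1+\sup\|\xi-u/\sigma\|_2$$

where the supremum is over all log-distances of levels $u\in[0,L]$.

**Lemma B.1.** We have $\beta_n=o(L)$, and $H(u)\sim u/\sigma$ as $u\to\infty$. Moreover, $|EY_u(X)-H(u)|\le CL/n$ for $0\le u\le L$.

*Proof.* For $a>0$, (B.1) gives $P(\xi>a)\le Ce^{u-\kappa a}$. Hence $\|\xi\|_4\le C(1+u)$. By (2.1), $e^uV_r(X)$ tends almost surely to 0 at $r=e^{-(1+\varepsilon)u/\sigma}$ and to $\infty$ at $r=e^{-(1-\varepsilon)u/\sigma}$. So $\xi/u\to1/\sigma$ in probability, and therefore in $L^2$, uniformly over log-distances. This proves the first two claims.

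The mean $EY_u(X)$ is given by (3.1) with $e^{-z}$ replaced by $(1-z/n)^n$, where $z=e^uV_r(X)\le n$. The last claim follows from

$$0\le e^{-z}-(1-z/n)^n\le z^2e^{-z}/n\le2(1-e^{-z})/n\qquad∎$$

**Lemma B.2.** For large $n$ there are nonrandom real weights $a_0^*,\dots,a_{J^2}^*$ with $\sum a_i^*=1$ and $\sum|a_i^*|\le C$ such that

$$\max_{0\le j\le J^2}\Big|\sum_ia_i^*E\bar R_{i+j}-\frac1\sigma\Big|\le Ck^{-1/2}n^{-c}$$

*Proof.* The function $\tilde H$ of (3.2) is meromorphic on $-\delta^*<\operatorname{Re}s<1$ and bounded on $\operatorname{Re}s=1/2$. Since $H(u)\le Ce^u$ and $H(u)\sim u/\sigma$, we have $s^2\tilde H(s)\to1/\sigma$ as $s\downarrow0$. So zero is a double pole with leading coefficient $1/\sigma$.

Let $G$ be the centered Gaussian density of variance $\eta^2L/2$. It has mass at most $2/n$ outside $[-\eta L,\eta L]$, and $H(u)\le C(1+|u|)$. By Lemma B.1 and Fourier inversion, uniformly for $u_0-2J\le u\le u_1$,

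$$\begin{aligned}\int\phi(z)EY_{u+z}(X)\,dz&=(G*H)(u)+O(L/n)\\&=\frac1{2\pi i}\int_{\operatorname{Re}s=1/2}e^{su}\,n^{\eta^2s^2/4}\,\tilde H(s)\,ds+O(L/n)\end{aligned} \tag{B.2}$$

Fix $\Omega$ with $\eta^2(\Omega^2-1)\ge6$. Increasing $\Omega$ and $\delta<\delta^*$ slightly, we may assume that no pole lies on the boundary of the rectangle $-\delta\le\operatorname{Re}s\le1/2$, $|\operatorname{Im}s|\le\Omega$. This rectangle does not depend on $n$. In (B.2), replace its right side by its other three sides.

The parts of the new contour with $|\operatorname{Im}s|\ge\Omega$ contribute $O(1/n)$. The left side contributes at most

$$Ce^{-\delta u}n^{\eta^2\delta^2/4}\le Cn^{-\delta(1-3\eta)-\delta\eta/2}\le Ck^{-1/2}n^{-c}$$

The residue at zero is $u/\sigma$ plus a term independent of $u$. The residue at another pole $s_l$ is $e^{s_lu}$ times a polynomial in $u$, of degree less than the order of the pole. Substituting in (4.2), we find for $0\le y\le2J$ that

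$$ER(X,y)=\frac1\sigma+\sum_lP_{l,n}(y)e^{-s_ly}+O(k^{-1/2}n^{-c}) \tag{B.3}$$

where the polynomials $P_{l,n}$ obey the same bound on their degrees.

Now list the nonzero poles in the rectangle with multiplicity, as $s_1,\dots,s_d$. Fix $t_0>0$ with $e^{-s_lt_0}\ne1$ for all $l$. Put $q=\lceil Jt_0\rceil$ and define the weights by

$$\sum_ia_i^*z^i=\prod_{l=1}^d\frac{z^q-e^{-s_lq/J}}{1-e^{-s_lq/J}}$$

They are real, because the poles are symmetric under conjugation, and they sum to 1. Their absolute sum is bounded, because $q/J\to t_0$. The degree $dq$ is at most $J^2$ for large $n$. Finally, they annihilate the exponential polynomial in (B.3) on the grid $y=j/J$. ∎

The next lemma controls the dependence caused by using one sample for all basepoints.

**Lemma B.3.** Let $\Psi_u=\int Y_u\,d\mu$. Let $\xi$ be the log-distance from $X$ to a Poisson sample of intensity $\tau\mu$, where $\tau=e^u/8$. Then

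$$\operatorname{Var}\Psi_u\le\frac Cn\,E\operatorname{Var}(\xi\mid X)$$

*Proof.* With $t=e^u/n$ we have $Y_u(x)=\int_0^1[1-(1-t)^{n_r(x)}]\,dr/r$, where $n_r(x)$ counts the sample points in $B(x,r)$. Let $\Delta$ be the decrease in $\Psi_u$ when $W_1$ is deleted and $t$ is kept fixed. The Efron–Stein inequality gives $\operatorname{Var}\Psi_u\le nE\Delta^2$. If $n_r'(x)$ counts the remaining points, then

$$\Delta=t\int\!\!\int_0^1I_{\{\|x-W_1\|\le r\}}(1-t)^{n_r'(x)}\,\frac{dr}r\,\mu(dx)$$

Also $E(1-t)^{2n_r'(x)}\le(1-tV_r(x))^{n-1}\le e^{-4\tau V_r(x)}$. Put

$$A(x,z)=\int_0^1I_{\{\|x-z\|\le r\}}\,e^{-\tau V_r(x)}\,\frac{dr}r$$

Minkowski's inequality and the monotonicity of $V_r(x)$ in $r$ give

$$E(\Delta^2\mid W_1=z)^{1/2}\le t\int\exp\big(-\tau V_{\|x-z\|}(x)\big)A(x,z)\,\mu(dx)$$

Stone's cone lemma (ref. 11, Lemma 6.2) states that $\mu\{x\mid V_{\|x-z\|}(x)\le a\}\le C_Na$ for all $z$ and $a>0$, with $C_N$ depending only on $N$. Thus $\int\exp(-2\tau V_{\|x-z\|}(x))\,\mu(dx)\le C/\tau$. By the Cauchy–Schwarz inequality,

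$$E\Delta^2\le\frac{Ct^2}\tau\iint A(x,z)^2\,\mu(dx)\,\mu(dz)$$

Since $ae^{-a}\le1-e^{-a}$,

$$\tau\int A(x,z)^2\mu(dz)\le2\iint_{0<r<r'<1}\big(1-e^{-\tau V_r(x)}\big)e^{-\tau V_{r'}(x)}\,\frac{dr\,dr'}{rr'}$$

The right side equals $\operatorname{Var}(\xi\mid X=x)$, because $\xi=\int_0^1I_{\{D\le r\}}\,dr/r$. As $t/\tau=8/n$, the lemma follows. ∎

**Lemma B.4.** If a feasible point $(\rho,a)$ of (4.3) has objective value at most $\varepsilon$, then $|\hat R-\rho|\le2J\varepsilon$.

*Proof.* Let $(\hat R,\hat a)$ be optimal, so that its objective value is also at most $\varepsilon$. Consider $\sum_{i,j}\hat a_ia_j\bar R_{i+j}$. Summing first over $i$ shows that it is within $J\varepsilon$ of $\hat R$. Summing first over $j$ shows that it is within $J\varepsilon$ of $\rho$. ∎

*Proof of Theorem 4.1(a).* Put $\Xi_u=k^{-1}\sum_iY_u(X_i)-EY_u(X)$. Conditioning on $W$ and using Lemma B.3 gives

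$$E\Xi_u^2\le\beta_n^2/k+C\beta_n^2/n\le C\beta_n^2/k$$

The sampling error $\mathcal E_j=\bar R_j-E\bar R_j$ can be written as

$$\mathcal E_j=\frac1{\eta L}\int\phi(z+j/J)\,(\Xi_{u_1+z}-\Xi_{u_0+z})\,dz$$

Since $\phi$ is unimodal, $\int|\phi(z+y)-\phi(z)|\,dz\le2y\phi(0)\le CyL^{-1/2}$. By Minkowski's inequality, for $0\le j\le2J^2$,

$$\|\mathcal E_0\|_2\le\frac{C\beta_n}{Lk^{1/2}},\qquad\|\mathcal E_j-\mathcal E_0\|_2\le\frac{CJ\beta_n}{L^{3/2}k^{1/2}} \tag{B.4}$$

Apply Lemma B.4 with the weights $a^*$ of Lemma B.2, which are feasible for large $n$, and with $\rho=1/\sigma+\mathcal E_0$. The objective value is at most $C\sum_j|\mathcal E_j-\mathcal E_0|+Ck^{-1/2}n^{-c}$. Hence

$$\hat R-\frac1\sigma=\mathcal E_0+O_P\Big(\frac{J^4\beta_n}{L^{3/2}k^{1/2}}\Big) \tag{B.5}$$

Since $\beta_n=o(L)$ and $J^4=o(L^{1/2})$, both terms are $o_P(k^{-1/2})$. ∎

## APPENDIX C. THE LIMIT THEOREM FOR GIBBS MEASURES

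Let $\mu$ be a conformal Gibbs measure, and let $w_j$ be the prefixes of $X$. For $u\ge0$ define

$$j(u)=\min\{j\mid\mu_{w_j}\le e^{-u}\},\qquad\ell_u=-\log\lambda_{w_{j(u)}}$$

Then $j(u)$ is a stopping time with $j(0)=0$. Moreover $\mu_{w_{j(u)}}\asymp e^{-u}$ and $|j(u)-j(u')|\le C(1+|u-u'|)$.

**Lemma C.1.** Every log-distance $\xi$ of level $u\ge0$ satisfies $\|\xi-\ell_u\|_2\le C$. Consequently, for $0\le u\le L$,

$$\|Y_u(X)-\ell_u\|_2\le C,\qquad\operatorname{Var}\Psi_u\le C/n$$

*Proof.* Condition on $w_{j(u)}=w$, that is, on $X\in O_w$. Let $a$ exceed a suitable constant.

By (A.5), except with probability $Ce^{-ca}$, the ball $B(X,e^{-a}\lambda_w)$ lies in $O_w$. Its mass is then at most $C\mu_we^{-\kappa a}$, by (A.2) and (A.3). The first bound in (B.1) gives $P(\xi>\ell_u+a)\le Ce^{-ca}$.

The event $\xi<\ell_u-a$ requires $a<\ell_u\le C|w|$ and $D>e^a\lambda_w$. For a small constant $c$, the ball $B(X,e^a\lambda_w)$ then contains $O_{w'}$, where $w'$ is $w$ with its last $\lfloor ca\rfloor$ letters removed. Its mass is therefore at least $e^{c'a}\mu_w$ for some constant $c'>0$. The second bound in (B.1) gives $P(\xi<\ell_u-a)\le\exp(-ce^{c'a})$.

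This proves the first claim. The others follow from Jensen's inequality and Lemma B.3, since $\ell_u$ is a function of $X$. ∎

We use the Ruelle–Perron–Frobenius theorem (ref. 17, Chapter 2) in the following form. If a probability density with respect to $\nu$ is Hölder, its image under $S^j$ has density $1+O(e^{-cj})$. The bound is uniform over densities with bounded Hölder norm for a fixed exponent. By (A.1), this applies uniformly to the conditional law of $S^l\omega$ given $w_l$. We refer to this as the *mixing estimate*.

**Lemma C.2.** There is a martingale $\mathcal M_j$, adapted to the prefixes $w_j$ and with bounded increments, such that

$$\ell_u-u/\sigma=\mathcal M_{j(u)}+O(1),\qquad\|\mathcal M_{j(u)}-\mathcal M_{j(u')}\|_4\le C(1+|u-u'|)^{1/2} \tag{C.1}$$

The variable $U=\mathcal M_{j(u_1)}-\mathcal M_{j(u_0)}$ satisfies $EU=0$ and $EU^2=\theta\eta L+o(L)$. Moreover $\beta_n\le CL^{1/2}$, and $\beta_n\le C$ if $\theta=0$.

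*Proof.* The function $\psi$ in (2.4) is Hölder, and $\int\psi\,d\nu=\chi-h/\sigma=0$. Put $\psi_j=\sum_{l<j}\psi\circ S^l$. By bounded distortion,

$$\psi_j=\sigma^{-1}\log\mu_{w_j}-\log\lambda_{w_j}+O(1)$$

Correlations decay exponentially, so the limit in (2.4) exists and $\int\psi_j^2\,d\nu=jh\theta+O(1)$.

Define $\mathcal M_j=\sum_{l\ge0}E(\psi\circ S^l\mid w_j)$. By the mixing estimate, the terms with $l\ge j$ are $O(e^{-c(l-j)})$. By Hölder continuity, those with $l<j$ differ from $\psi\circ S^l$ by $O(e^{-c(j-l)})$. Thus $\mathcal M_j$ is a martingale and $\mathcal M_j=\psi_j+O(1)$. This gives bounded increments and the first part of (C.1). Burkholder's inequality gives the second part, and optional stopping gives $EU=0$.

The ratio $j(u)/u$ is bounded for $u\ge1$ and tends almost surely to $1/h$. With $j_i=\lfloor u_i/h\rfloor$, $i=0,1$, we therefore have

$$E(\mathcal M_{j(u_i)}-\mathcal M_{j_i})^2\le CE|j(u_i)-j_i|=o(L)$$

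So $U$ differs from $\psi_{j_1-j_0}\circ S^{j_0}$ by $o(L^{1/2})$ in $L^2$. Since $j_0\to\infty$, the mixing estimate gives $EU^2=(j_1-j_0)h\theta+o(L)=\theta\eta L+o(L)$.

Lemma C.1 and (C.1) give $\beta_n\le CL^{1/2}$. If $\theta=0$, then $\mathcal M_j$ is bounded in $L^2$, since $g$ is bounded. By optional stopping so is $\mathcal M_{j(u)}$, and hence $\beta_n\le C$. ∎

*Proof of Theorem 4.1(b).* Write

$$\eta L\,\big(R(X,0)-1/\sigma\big)=U(X)+U'(X,W)$$

By Lemmas C.1 and C.2,

$$\|U'\|_2\le C\int\phi(z)(1+|z|)^{1/2}\,dz\le CL^{1/4}$$

Let bars denote averages over the basepoints. Then

$$\eta L\,\mathcal E_0=\bar U+\big[\bar U'-E(U'\mid W)\big]+\big[E(U'\mid W)-EU'\big]$$

By conditional independence, the first bracket has $L^2$ norm at most $CL^{1/4}k^{-1/2}$. The second bracket is the centered version of $\int\phi(z)(\Psi_{u_1+z}-\Psi_{u_0+z})\,dz$, so its norm is at most $Cn^{-1/2}$. Using (B.5), $\beta_n\le CL^{1/2}$, and $k\le n$, we obtain

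$$(\eta kL)^{1/2}\Big(\hat R-\frac1\sigma\Big)=\frac1{k^{1/2}}\sum_{i=1}^k\frac{U(X_i)}{(\eta L)^{1/2}}+o_P(1)$$

The variables $U(X_i)/(\eta L)^{1/2}$ are independent and centered. Their fourth moments are bounded, and their common variance tends to $\theta$. The limit law follows from Lyapunov's theorem, or from Chebyshev's inequality if $\theta=0$.

By the fourth moment bound, the empirical variance of these variables tends to $\theta$ in probability. The empirical second moment of the $U'(X_i,W)/(\eta L)^{1/2}$ has mean $O(L^{-1/2})$. Hence $\hat\theta\to\theta$ in probability. This gives the length of $I_n$, and its coverage when $\theta>0$.

If $\theta=0$, then (B.4), (B.5), and $\beta_n\le C$ give $\hat R-1/\sigma=O_P(L^{-1}k^{-1/2})$. The half-width in (4.4) is at least $L^{-3/4}k^{-1/2}$, so the coverage tends to 1. ∎

*Proof of Theorem 4.2.* (a) By (2.1), with probability $1-O(1/n)$ all the distances $\|X_i-W_j\|$ exceed $n^{-3/\kappa}$. On this event the displacements multiply each distance, and hence each ordered distance, by $1+O(1/n)$. Every $Y_u(X_i)$ and every $\bar R_j$ then changes by $O(1/n)$, and $\hat\theta^{1/2}$ changes by $O(L^{1/2}/n)$. Apply Lemma B.4 to the displaced data, with the same $a^*$ and $\rho$ as before. This adds $O(J/n)$ to (B.5), which is absorbed in its remainder. All the conclusions follow.

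(b) Consider the $n+k$ words formed by the first $\lfloor q/2\rfloor$ letters of the points $T^{jq}X$. They are blocks of one sequence $\omega$, separated by gaps of length at least $q/2$. By the mixing estimate, applied one block at a time, their joint law is within $Cne^{-cq}$ in total variation of the law of independent blocks. We can therefore couple the orbit with $n+k$ independent observations from $\mu$ so that, except with probability $Cne^{-cq}$, corresponding points have the same first $\lfloor q/2\rfloor$ letters. Such points are at most $C\lambda^{q/2}$ apart. For large $B$ the exceptional probability tends to zero and this distance is $O(n^{-1-3/\kappa})$. Part (a) now applies. ∎
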